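\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ci}{\mathcal{C}_{\mathrm{iid}}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\NGV}{N_{\mathrm{GV}}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{How Much Noise Neutralizes a Foreseer Adversary?\\ Exact Capacities above the Gilbert--Varshamov Rate over Large Fields of Square Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A foreseer adversary reads a whole codeword and then erases or replaces at most a fraction $D$ of its symbols. The result crosses a $q$-ary erasure or symmetric channel, respectively, with noise level $N$. We study the threshold $N^*$ above which the single-route capacity is \emph{exactly} the capacity against a memoryless adversary. Random coding gives $N^*\le\NGV$, the noise level at which the memoryless capacity falls to the Gilbert--Varshamov rate. We show that this is not the true threshold when $D$ is fixed and $q$ is a large square prime power (capacity is defined along an infinite sequence of block lengths). For erasing attacks, $\NGV$ has order $1/\log q$, whereas $N^*$ lies between $D/((1-D)(q-1))$ and $(1+o(1))/((1-D)\sqrt q)$. Any constant-factor reduction of this upper bound would improve the Tsfasman--Vl\u{a}du\c{t}--Zink bound. For replacement attacks with $D<1/2$, we show that $\NGV-N^*$ has order exactly $1/\log q$, and we find the constant within a factor of $8/3$. The coding theorems behind these results also hold on several unequal routes, against adversaries that see all the routes and act jointly.
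\end{abstract}

\section{Introduction}

A route through a hostile network can suffer deliberate modification and ordinary noise in the same block. Protection against the first calls for a code with a large minimum distance. Protection against the second, at the highest possible rate, calls for a code that behaves like a random one. Over large alphabets, however, random codes do not have the best minimum distance. Can one code be better than a random code against the adversary and still lose nothing against the noise?

Mirmohseni and Papadimitratos \cite{MP14} introduced a model in which this question determines the capacity. They added noise and distortion limits to the multi-route model of Dolev et al.\ \cite{DDWY93}, and they compared two adversaries. A \emph{memoryless} adversary modifies symbols independently; they found its capacity, $\Ci$. A \emph{foreseer} reads the entire codeword on its route before acting. For the foreseer capacity $\Cc$ they gave bounds in which the losses due to the noise and to the adversary are added. Their comparison, made on a single route, indicates that foresight is a large advantage.

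With enough noise, the advantage disappears. Csisz\'ar and K\"orner \cite{CK81} showed that, on an arbitrarily varying channel under maximal error, random coding achieves the smaller of a Shannon term and a distance term. On a single route of the present model, this approach gives the smaller of $\Ci$ and the Gilbert--Varshamov (GV) rate. Thus $\Cc=\Ci$ once the noise reaches the level $\NGV$ at which these two rates meet. We know of no earlier result that establishes equality below $\NGV$.

Later work either weakens the adversary or tolerates a gap to capacity. Exact capacities are known for adversaries with a sufficiently noisy view \cite{DJL16}, and for causal erasing adversaries followed by noise \cite{SRL21}. Brakensiek, Chen, Dhar and Zhang \cite{BCDZ25}, building on Rudra and Uurtamo \cite{RU10}, study mixtures of worst-case and random errors. Their combinatorial bound comes within $\epsilon$ of the Singleton-type limit over alphabets of size $2^{\Omega(1/\epsilon)}$. Algebraic geometry (AG) codes exceed the GV rate over fixed alphabets \cite{TVZ82,GS95}. Their list-decoding guarantees for erasures \cite{DJX14} and errors \cite{BDGZ23}, however, leave a positive gap to capacity at each fixed $q$. So the question remains: \emph{over a fixed alphabet, how much noise is needed before foresight costs no rate at all?}

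We show that less noise suffices than random coding requires. Let $N^*$ be the single-route threshold. Fix the distortion limit $D$, imposed on every block, and let $q$ grow through square prime powers. Capacity is taken at each fixed $q$, along an infinite sequence of block lengths, and $h$ denotes the binary entropy.

(i) For erasing attacks followed by an erasure channel, with $0<D<1$,
\[
\frac{D}{(1-D)(q-1)}\le N^*\le\frac{1+o(1)}{(1-D)\sqrt q},
\qquad\text{whereas}\qquad
\NGV=\frac{h(D)+o(1)}{(1-D)\log q}.
\]
The threshold is therefore exponentially small in the number of bits per symbol.

(ii) For replacement attacks followed by a symmetric channel, with $0<D<1/2$,
\[
\frac{\frac38h(2D)-o(1)}{(1-D)\log q}\le \NGV-N^*\le\frac{h(2D)+o(1)}{(1-D)\log q}.
\]

In both cases we obtain the exact capacity on an interval of noise levels where it exceeds the GV rate. We do not close the gap between $1/q$ and $1/\sqrt q$ in (i). It corresponds to the gap between the Plotkin bound and the Tsfasman--Vl\u{a}du\c{t}--Zink (TVZ) bound, and we show that reducing our upper bound by a constant factor would improve the latter.

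Both coding arguments use the \emph{dual} distance of AG codes together with their distance. For erasing attacks, a double count bounds the probability that a received set is large enough to decode and yet fails. Earlier analyses of random erasures through code distances include \cite{TZ00,Did06}, and random coordinate sets of AG codes were studied for secret sharing in \cite{PCZ21}. For replacement attacks, we take a random subcode of an AG code and control the competing codewords by binomial moments. Such moments are a classical tool for AG spectra and error probabilities \cite{KTV92}; here they are centered at a word that the adversary selects.

\section{Channel Model}\label{sec:model}

\textbf{Notation}: The alphabet is the finite field $\Fq$, and $\theta=1-1/q$. We write $\log$ for $\log_2$, $d_H$ for Hamming distance, and $H_q(x)=x\log_q(q-1)+h(x)/\log q$. Rates are in $q$-ary symbols per channel use. Let $A_q(n,d)$ be the largest size of a $q$-ary code of length $n$ and minimum distance at least $d$, and let
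\[
R_q(\delta)=\limsup_{n\to\infty}\tfrac1n\log_qA_q(n,\lceil\delta n\rceil).
\]
This function is continuous \cite{Man81}. It satisfies the Plotkin bound $R_q(\delta)\le\max\{1-\delta/\theta,0\}$ \cite{vL99}, and hence $R_q(\delta)\le1-\delta$.

\textbf{Channel model}: Following \cite{MP14}, a transmitter (Tx) sends $n$ symbols on each of $n_r$ routes to a receiver (Rx). A codeword has total length $\ell=n_rn$, and $c(j)$ is the part of a word $c$ on route $j$. The set of placements, $\Sc$, consists of the vectors $\bs\in\{0,1\}^{n_r}$ of weight at most $n_a$. If $s_j=1$, a foreseer reads $c(j)$ and modifies at most $D_jn$ of its symbols. The modified word then crosses a memoryless channel, whose noise the adversaries do not see. There are two cases.

\emph{Erasing attacks}: The adversary erases symbols. The channel on route $j$ erases each remaining symbol with probability $N_j$. Here $0<D_j<1$ and $0\le N_j<1$.

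\emph{Replacement attacks}: The adversary substitutes symbols of its choice. The channel on route $j$ changes each symbol with probability $N_j$, to a uniformly chosen different symbol. Here $0<D_j<\theta$ and $0\le N_j<\theta$. Equivalently, the channel \emph{copies} a symbol with probability $\sigma_j=1-N_j/\theta$, and otherwise outputs an independent uniform symbol. We write
\[
N*D=N+D-ND/\theta,\qquad p_j(\bs)=N_j*(s_jD_j)=N_j+\sigma_js_jD_j .
\]

The distortion limit is written as an expectation in \cite{MP14}, but the foreseer coding proof there applies it to every block. We also apply it to every block. Otherwise, a foreseer on a single route could destroy the whole block with probability $D$, and the capacity would be zero.

\begin{defi}\label{def:cap}
A rate $R$ is achievable if, for an infinite sequence of block lengths $n$, there are deterministic codes with at least $q^{nR}$ messages whose average error probability tends to zero, uniformly over placements and attacks. The foreseer capacity $\Cc$ is the supremum of the achievable rates.
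\end{defi}

All our lower bounds also hold for maximal error, and against adversaries that see all routes before jointly choosing their placement and modifications. All our upper bounds hold even if Tx knows the placement.

\textbf{Memoryless adversary}: For our channels, the capacity in \cite[Theorems~1 and~2]{MP14} is
\begin{equation}\label{eq:Ciid}
\Ci=\begin{cases}
\min\limits_{\bs\in\Sc}\sum_{j}(1-s_jD_j)(1-N_j)&\text{for erasing attacks,}\\
\min\limits_{\bs\in\Sc}\sum_{j}\bigl(1-H_q(p_j(\bs))\bigr)&\text{for replacement attacks.}
\end{cases}
\end{equation}
Indeed, the symmetric attack is feasible for every input distribution, and by convexity it is the worst attack on the uniform one.

Let $\Delta=\max_{\bs\in\Sc}\sum_js_jD_j$. Put $\delta=\Delta$ for erasing attacks and $\delta=2\Delta$ for replacement attacks. A \emph{single route} means $n_r=n_a=1$. In that case we drop the index $j$, and $\Delta=D$.

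\begin{defi}
On a single route, for given $q$, $D$ and attack type, the threshold $N^*$ is the infimum of the values $N_0\ge0$ such that $\Cc=\Ci$ at every admissible noise level $N\ge N_0$.
\end{defi}

\section{Main Results}\label{sec:main}

\subsection{Lower bounds}

We first record the random-coding benchmark. It is the analogue, under a distortion limit, of the Csisz\'ar--K\"orner bound \cite{CK81}, and we claim no novelty for it. A proof is in the Appendix.

\begin{proposition}\label{prop:GV}
On a single route with $\delta<\theta$, we have $\Cc\ge\min\{\Ci,\,1-H_q(\delta)\}$. Consequently $N^*\le\NGV$, where
\[
\NGV=\frac{H_q(D)-D}{1-D}\ \ \text{for erasing attacks},\qquad
\NGV=\frac{D}{1-D/\theta}\ \ \text{for replacement attacks}.
\]
\end{proposition}

To go further, let $q$ be a square and set
\[
\gamma=\frac1{\sqrt q-1},\qquad \Gamma=n_r\gamma .
\]
We use two published facts. First, there is an explicit sequence of function fields over $\Fq$ in which the number of rational places tends to infinity and the ratio of the genus to that number tends to $\gamma$ \cite{GS95}. Second, suppose a function field of genus $g$ has more than $\ell$ rational places, and $g\le k\le\ell-g$. Then a one-point AG code of length $\ell$, with divisor of degree $k+g-1$, has dimension $k$, and its distance and dual distance satisfy \cite[Section~2.2]{Sti09}
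\begin{equation}\label{eq:AG}
d\ge\ell-k-g+1,\qquad d^\perp\ge k-g+1 .
\end{equation}
Together, these facts give such codes for an infinite sequence of lengths $\ell=n_rn$, with $g/n\to\Gamma$. The term \emph{AG code} below refers to this family.

\begin{theorem}[Erasing attacks]\label{thm:erase}
Let $q$ be a square and $\nu=\min_jN_j$. If
\begin{equation}\label{eq:cond}
\nu\,\Ci>\Gamma,
\end{equation}
then $\Cc=\Ci$. Every rate $R$ with $\Gamma/\nu<R<\Ci$ is achieved by the AG codes of dimension $k=\lceil nR\rceil$, decoded by Gaussian elimination. Their maximal error probability is at most
\begin{equation}\label{eq:factor}
\frac{q}{q-1}\cdot\frac{\nu(R-\Gamma)}{\nu R-\Gamma}+o(1)
\end{equation}
times the least average error probability of any code with $q^k$ messages against adversaries that erase a suitable \emph{fixed} set of positions.
\end{theorem}

\begin{IEEEproof}[Proof outline]
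Decoding fails when a nonzero codeword vanishes on all received positions. By the distance bound, few positions can be added to a failing set without raising its rank. By the dual distance bound, many positions can be removed from a failing set of size at least $k$ without lowering its rank. Hence the probability of receiving a failing set of size $t$ decays geometrically for $t\ge k-1$, whatever the adversaries erase. Details are in the Appendix.
\end{IEEEproof}

For replacement attacks, define, for $x,y>0$,
\[
B(x,y)=\frac{x\,h(y/x)}{\log q}\quad\text{if }y\le x,\qquad B(x,y)=0\quad\text{if }y>x .
\]
This function is continuous. It is nondecreasing in $x$, since the derivative of $xh(y/x)$ is $\log\frac{x}{x-y}>0$ for $x>y$.

\begin{theorem}[Replacement attacks]\label{thm:replace}
Let $q$ be a square, $\sigma=\sum_j\sigma_j$ and $\tau=n_r-2\Delta-2\Gamma$. If $\tau>0$, then
\[
\Cc\ge\min\{\Ci,\ \tau-B(\sigma,\tau)\}.
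\]
In particular, $\Cc=\Ci$ whenever $\Ci\le\tau-B(\sigma,\tau)$.
\end{theorem}

\begin{IEEEproof}[Proof outline]
Start from an AG code with distance slightly above $2\Delta n$. Divide its codewords according to their agreement with the adversaries' output on the positions that the channel copies. Those with agreement below about $\tau n$ contribute no more to the expected number of decoding candidates than in a random code, because of the dual distance. The others number at most about $q^{n(\Gamma+B(\sigma,\tau))}$. A random subcode suppresses both groups. The distance makes the effect of each single competitor exponentially small, so one subcode works against every attack. Details are in the Appendix.
\end{IEEEproof}

\subsection{Upper bounds}

The next theorem limits how far these results can be improved. Its arguments are standard ones, adapted to this model. In particular, part (c) passes from a bounded list to unique decoding under random noise, as in \cite{PSW25,KH26}; see also \cite{TZ00}.

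\begin{theorem}\label{thm:upper}
For every prime power $q$:
\begin{enumerate}
\item[(a)] $\Cc\le\Ci$, for both attack types.
\item[(b)] On a single route, $\Cc\le R_q(\delta)$, for both attack types and $\delta<1$.
\item[(c)] On a single route with erasing attacks, $\Cc=R_q(D)$ if $N\le\frac{D}{(q-1)(1-D)}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof outline]
A foreseer can imitate a memoryless adversary. It can also pair nearby codewords and send both members of each pair to the same word. For (c), the Plotkin bound leaves a bounded list even at a slightly higher noise level, and the additional symbols received at level $N$ identify the correct entry. Details are in the Appendix.
\end{IEEEproof}

\begin{remark}
By part (b), single-route equality $\Cc=\Ci$ at any $N<\NGV$ implies $R_q(\delta)>1-H_q(\delta)$. Codes above the GV bound are therefore necessary for any improvement of the threshold in Proposition~\ref{prop:GV}.
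\end{remark}

\section{Examples}\label{sec:examples}

Throughout this section there is a single route.

\textbf{Erasing attacks on packets:} A symbol may be viewed as a packet of $\log q$ bits. The adversary drops packets selectively, and the route then loses packets at random.

\begin{corollary}\label{cor:erase}
For square $q$, we have $\Cc=(1-D)(1-N)$ whenever $(1-D)N(1-N)>\gamma$. For fixed $0<D<1$, as $q\to\infty$ through squares,
\begin{equation}\label{eq:thr}
\frac{D}{(1-D)(q-1)}\le 1-\frac{R_q(D)}{1-D}\le N^*\le\frac{\gamma}{1-D}+O(\gamma^2).
\end{equation}
\end{corollary}

\begin{IEEEproof}
The first claim is Theorem~\ref{thm:erase}. For large $q$, its condition holds on $(N_-,\frac12]$, where
\[
N_-=\frac12\left(1-\sqrt{1-\frac{4\gamma}{1-D}}\right)=\frac{\gamma}{1-D}+O(\gamma^2).
\]
Also $D<\theta$ and $\NGV\le\frac12$ for large $q$, so Proposition~\ref{prop:GV} covers all $N\ge\frac12$. Thus $N^*\le N_-$. Conversely, if $N<1-R_q(D)/(1-D)$, then $\Ci>R_q(D)\ge\Cc$ by Theorem~\ref{thm:upper}(b). The leftmost inequality is the Plotkin bound.
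\end{IEEEproof}

\begin{remark}
Suppose that $N^*\le a\gamma/(1-D)$ for some $a<1$. Then \eqref{eq:thr} gives $R_q(D)\ge1-D-a\gamma$. The TVZ bound \cite{TVZ82} is $R_q(D)\ge1-D-\gamma$. So a constant-factor improvement of our upper bound on $N^*$ would reduce the TVZ gap to the Singleton bound by the same factor.
\end{remark}

\textbf{Replacement attacks on packets:} Here $\NGV$ tends to $D/(1-D)$. We determine the order of its distance from the true threshold.

\begin{corollary}\label{cor:replace}
Fix $0<D<\frac12$ and let $b(D)=h(2D)-\frac{1-2D}{1-D}h(D)$. Then $b(D)\ge\frac38h(2D)$ and, as $q\to\infty$ through squares,
\[
\frac{b(D)-o(1)}{(1-D)\log q}\le\NGV-N^*\le\frac{h(2D)+o(1)}{(1-D)\log q}.
\]
\end{corollary}

\begin{IEEEproof}
Fix $x>0$ and define $N_x$ by $N_x*D=2D-x/\log q$. Since $\NGV*D=2D$,
\[
\NGV-N_x=\frac{x}{(1-D/\theta)\log q}.
\]
At $N=N_x$ we have $\sigma\to\frac{1-2D}{1-D}$ and $\tau=1-2D-o(1/\log q)$, so $\tau/\sigma\to1-D$. Therefore
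\begin{align*}
\Ci&=1-2D-\frac{h(2D)-x+o(1)}{\log q},\\
\tau-B(\sigma,\tau)&=1-2D-\frac{h(2D)-b(D)+o(1)}{\log q}.
\end{align*}
If $x<b(D)$, then $\Ci<\tau-B(\sigma,\tau)$ for large $q$. This inequality persists as $N$ increases, because $\Ci$ and $\sigma$ decrease. Theorem~\ref{thm:replace} then gives $N^*\le N_x$. If $x>h(2D)$, then $\Ci>1-2D\ge R_q(2D)\ge\Cc$ for large $q$, so $N^*\ge N_x$.

It remains to bound $b(D)$. For $0<u<1$, let
\[
\psi(u)=\frac{\log(1/u)}{1-u}=\frac1{\ln2}\int_0^1\frac{dv}{1-v+vu},\qquad
\phi(u)=\psi(u)+\psi(1-u)=\frac{h(u)}{u(1-u)}.
\]
The integral shows that $\psi(u)$ decreases and that $u\psi(u)=\psi(u)+\log u$ increases. Hence $\psi(1-D)\le\psi(1-2D)$ and $\psi(D)\le\psi(2D)+1$. The standard inequality $h(u)\ge4u(1-u)$ says that $\phi\ge4$. Thus $\phi(D)\le\phi(2D)+1\le\frac54\phi(2D)$, and
\[
\frac{b(D)}{h(2D)}=1-\frac{\phi(D)}{2\phi(2D)}\ge\frac38 .
\]
\end{IEEEproof}

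\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Bounds on the single-route threshold $N^*$ for $D=1/4$, rounded outward.}
\label{tbl}\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Attack&$q$&Lower (Theorem~\ref{thm:upper})&Upper (Theorems~\ref{thm:erase}, \ref{thm:replace})&Random coding, $\NGV$\\
\hline
Erasing&$2^{8}$&$0.0013$&$0.099$&$0.135$\\
&$2^{16}$&$5.0\times10^{-6}$&$0.0053$&$0.068$\\
&$2^{32}$&$7.7\times10^{-11}$&$2.1\times10^{-5}$&$0.034$\\
\hline
Replacement&$2^{16}$&$0.250$&$0.311$&$0.334$\\
&$2^{32}$&$0.291$&$0.316$&$0.334$\\
\hline
\end{tabular}
\end{table}

\textbf{Comparison:} Table~\ref{tbl} evaluates the bounds at $D=1/4$. In the erasing rows, Proposition~\ref{prop:GV} covers $N\ge\frac12$, as in the proof of Corollary~\ref{cor:erase}. With 32-bit packets, random coding needs a loss rate of about $3.4\%$ to neutralize an erasing foreseer. In fact, a loss rate of $0.0021\%$ is enough.

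The examples evaluated for foreseers in \cite{MP14} are binary, so Theorems~\ref{thm:erase} and~\ref{thm:replace} do not apply to them. For binary erasing attacks with $D<\frac12$, Proposition~\ref{prop:GV} and Theorem~\ref{thm:upper} give
\[
\Cc=R_2(D)\ \text{ if }N\le\frac{D}{1-D},\qquad
\Cc=(1-D)(1-N)\ \text{ if }N\ge\frac{h(D)-D}{1-D}.
\]
For binary replacement attacks with $D<\frac14$, they give $\Cc=1-h(N*D)$ if $N\ge D/(1-2D)$. At $D=0.05$ and $N=0.1$, this capacity is about $0.416$. The upper bound $1-h(N)-h(D)$ stated in \cite[Corollary~3]{MP14} is about $0.245$ there, so it does not hold under a per-block distortion limit. Its proof requires Rx to recover the adversary's output, which decoding the message does not entail.

\appendix

Every claim that $\Cc=\Ci$ uses Theorem~\ref{thm:upper}(a) for the converse. That theorem is proved last and does not depend on the others.

\begin{lemma}\label{lem:count}
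Let $\Kc$ be a linear code of length $\ell$, dimension $1\le k<\ell$, distance $d$ and dual distance $d^\perp$. Let $U$ be any set of positions. Form $S\subseteq U$ by deleting positions independently, each with probability at least $\nu>0$. Suppose that
\[
\kappa:=\frac{1-\nu}{\nu}\cdot\frac{\ell-k+1-d}{d^\perp}<1 .
\]
Then the probability that some nonzero codeword vanishes on $S$ is at most $\Pr(|S|<k)/(1-\kappa)$.
\end{lemma}

\begin{IEEEproof}
Write $\mu(T)=\Pr(S=T)$. For $T\subseteq U$ and $i\in U\setminus T$, independence gives
\begin{equation}\label{eq:ratio}
\mu(T\cup\{i\})\le\frac{1-\nu}{\nu}\,\mu(T).
\end{equation}
Identify positions with the columns of a generator matrix. Call $T$ \emph{deficient} if some nonzero codeword vanishes on $T$, or equivalently if its columns have rank less than $k$. Let $\Phi_t$ be the sum of $\mu(T)$ over the deficient $t$-subsets of $U$.

Fix $t\ge k-1$. Consider the pairs $(T,i)$ in which $T\subseteq U$ is deficient, $|T|=t$, $i\in U\setminus T$, and column $i$ lies in the span of the columns of $T$. Give each pair the weight $\mu(T\cup\{i\})$, and let $W$ be the total weight.

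For a given deficient $T$, choose a nonzero codeword that vanishes on $T$. It also vanishes at every $i$ paired with $T$, and it has at most $\ell-d$ zeros. So $T$ belongs to at most $\ell-d-t\le\ell-k+1-d$ pairs. By \eqref{eq:ratio},
\[
W\le\frac{1-\nu}{\nu}\,(\ell-k+1-d)\,\Phi_t .
\]

Now let $T'\subseteq U$ be deficient with $|T'|=t+1\ge k$. Its rank is less than its size, so its columns satisfy a nontrivial linear relation. This relation is a dual codeword and involves at least $d^\perp$ columns. Each such column $i$ gives a pair $(T'\setminus\{i\},i)$ of weight $\mu(T')$. Hence $W\ge d^\perp\Phi_{t+1}$.

It follows that $\Phi_{t+1}\le\kappa\Phi_t$ for all $t\ge k-1$. Since $\Phi_{k-1}\le\Pr(|S|<k)$,
\[
\sum_t\Phi_t\le\Pr(|S|<k)+\Phi_{k-1}\sum_{m\ge1}\kappa^m\le\frac{\Pr(|S|<k)}{1-\kappa}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:erase}]
Fix $R$ with $\Gamma/\nu<R<\Ci$, which is possible by \eqref{eq:cond}. Then $R>\Gamma$. Also $R<n_r(1-\nu)$ and $\Gamma<\nu R<\nu n_r$, so $R+\Gamma<n_r$. Thus $g\le k\le\ell-g$ for large $n$, and the AG codes exist. By \eqref{eq:AG},
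\[
\kappa\le\frac{1-\nu}{\nu}\cdot\frac{g}{k-g+1}\longrightarrow
\frac{(1-\nu)\Gamma}{\nu(R-\Gamma)}=1-\frac{\nu R-\Gamma}{\nu(R-\Gamma)}<1 .
\]

Let $U$ be the set of positions that the adversaries leave, and let $S\subseteq U$ be the set that reaches Rx. Define $P_n=\max_U\Pr(|S|<k)$, where the maximum is over the sets $U$ permitted by some placement. For every such $U$ we have $E|S|\ge n\Ci$. Hoeffding's inequality gives $P_n\to0$.

Condition on the message and on $U$. Rx solves the linear equations given by the symbols in $S$, and the solution is unique unless a nonzero codeword vanishes on $S$. By Lemma~\ref{lem:count}, the error probability is at most $P_n/(1-\kappa)$. This holds for every message and every $U$, so $R$ is achievable.

Finally, let the adversaries always leave a fixed set $U$ that attains $P_n$. Then $S$ is independent of the message. Given any $S$ with $|S|<k$, Rx has at most $q^{k-1}$ possible observations. Every code with $q^k$ messages therefore has average error at least $(1-1/q)P_n$. Comparing the two error bounds gives \eqref{eq:factor}.
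\end{IEEEproof}

\medskip
\textbf{A decoder for random subcodes:} Proposition~\ref{prop:GV} and Theorem~\ref{thm:replace} use the same construction. Fix a small $\epsilon>0$, and then a small $\eta>0$. Let $z$ denote the adversaries' output and $Y$ the received word. We define when a word $c\in\Fq^\ell$ \emph{fits} $Y$, together with a typical noise event $\Gc$.

\emph{Erasing attacks}: The word $c$ fits $Y$ if they agree at every unerased position. The event $\Gc$ is that at least $n(\Ci-\eta)$ positions are unerased.

\emph{Replacement attacks}: The word $c$ fits $Y$ \emph{under $\bs$} if
\[
d_H(c(j),Y(j))\le(p_j(\bs)+\eta)n\quad\text{for all }j .
\]
It fits $Y$ if it does so under some $\bs\in\Sc$. The event $\Gc$ is that the channel copies at most $(\sigma+\eta)n$ positions, where $\sigma=\sum_j\sigma_j$. We require $\eta\le\epsilon\min_j\sigma_j/(2n_r)$, and $p_j(\bs)+\eta<\theta$ for all $j$ and $\bs$. The latter is possible because $\theta-N*D=(\theta-N)(\theta-D)/\theta$.

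In both cases, set
\[
\pi(c,z)=\Pr(c\text{ fits }Y\text{ and }\Gc\text{ occurs}\mid z).
\]
There is a constant $\beta>0$ such that, for large $n$ and uniformly over all $c$ and all $z$ that the adversaries can produce from $c$,
\begin{align}
\pi(c,z)&\ge1-o(1),\label{eq:true}\\
\pi(c',z)&\le e^{-\beta n}\quad\text{whenever }d_H(c,c')\ge(\delta+\epsilon)n.\label{eq:far}
\end{align}

For erasing attacks, $c$ always fits, and \eqref{eq:true} follows from Hoeffding's inequality. A word $c'$ as in \eqref{eq:far} differs from $c$ in at least $\epsilon n$ positions that the adversaries leave. It fits only if the channel erases all of them, which has probability at most $(\max_jN_j)^{\epsilon n}$.

For replacement attacks and any word $w$, the distance $d_H(w(j),Y(j))$ is a sum of $n$ independent indicators with mean
\[
nN_j+\sigma_j\,d_H(w(j),z(j)).
\]
For $w=c$ and the true placement $\bs$, this mean is at most $np_j(\bs)$. The number of copied positions has mean $\sigma n$. Hoeffding's inequality now gives \eqref{eq:true}. For \eqref{eq:far}, the triangle inequality gives $d_H(c',z)\ge(\Delta+\epsilon)n$. Hence, for each $\bs'\in\Sc$, some route $j$ has $d_H(c'(j),z(j))\ge(s'_jD_j+\epsilon/n_r)n$. On that route, the mean for $w=c'$ is at least $(p_j(\bs')+2\eta)n$. Thus $\pi(c',z)\le|\Sc|e^{-2\eta^2n}$, which proves \eqref{eq:far}.

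\begin{lemma}\label{lem:thin}
For an infinite sequence of $n$, let $\Kc\subseteq\Fq^\ell$ have size $q^{nR_0+o(n)}$. Suppose that, for some $\Lambda\ge0$ and uniformly in $z$,
\begin{equation}\label{eq:sum}
\sum_{c'\in\Kc}\pi(c',z)\le q^{n\Lambda+o(n)}.
\end{equation}
Then a rate $0<R<R_0-\Lambda$ is achievable, with vanishing maximal error, in either of the following cases:
\begin{enumerate}
\item[(i)] $\Kc$ has minimum distance at least $(\delta+\epsilon)n$;
\item[(ii)] $n_r=1$, $\Kc=\Fq^n$, $\delta+\epsilon<\theta$ and $R<1-H_q(\delta+\epsilon)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose $R'>R$ that satisfies the same strict inequalities as $R$. Keep each word of $\Kc$ independently with probability $\rho=q^{n(R'-R_0)}$. For $c\in\Kc$ and $z$ obtainable from $c$, let $X_{c,z}$ be the sum of $\pi(c',z)$ over the kept words $c'$ with $d_H(c,c')\ge(\delta+\epsilon)n$.

By \eqref{eq:sum}, $EX_{c,z}$ is exponentially small, so it is at most $1/(4n)$ for large $n$. By \eqref{eq:far}, $X_{c,z}$ is a sum of independent variables with values in $[0,e^{-\beta n}]$. Since $e^u\le1+2u$ on $[0,1]$,
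\[
E\exp\bigl(e^{\beta n}X_{c,z}\bigr)\le\exp\bigl(2e^{\beta n}EX_{c,z}\bigr).
\]
Markov's inequality gives $\Pr(X_{c,z}\ge1/n)\le\exp(-e^{\beta n}/(2n))$. There are at most $(q+1)^{2\ell}$ pairs $(c,z)$. So, with probability tending to one, $X_{c,z}<1/n$ for all of them. Also with probability tending to one, at least $\rho|\Kc|/2$ words are kept.

In case (ii), delete every kept word that has another kept word at distance less than $(\delta+\epsilon)n$. The expected number deleted is at most $\rho|\Kc|\cdot\rho q^{nH_q(\delta+\epsilon)}=o(\rho|\Kc|)$. In case (i), nothing needs to be deleted.

In either case, some outcome gives a code with at least $\rho|\Kc|/4\ge q^{nR}$ words, minimum distance at least $(\delta+\epsilon)n$, and all $X_{c,z}<1/n$. Rx outputs the codeword that fits $Y$, if there is exactly one. For every transmitted $c$ and every attack $z$, the error probability is at most $1-\pi(c,z)+X_{c,z}$. By \eqref{eq:true}, this tends to zero uniformly.
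\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:GV}]
Take $\Kc=\Fq^n$. For erasing attacks, at most $q^{n(1-\Ci+\eta)}$ words fit $Y$ when $\Gc$ occurs. For replacement attacks, at most $q^{nH_q(N*D+\eta)}$ words fit any $Y$. These counts give \eqref{eq:sum}. Apply Lemma~\ref{lem:thin}(ii), and let $\eta$ and then $\epsilon$ tend to zero. Solving $\Ci\le1-H_q(\delta)$ for $N$ gives $N\ge\NGV$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:replace}]
Take $0<\epsilon<\tau$. Let $\Kc$ be the AG code of dimension $k=\ell-g-\lceil(2\Delta+\epsilon)n\rceil$, and put $t=k-g$. Then
\[
t/n\to\tau-\epsilon>0,\qquad k/n\to R_0:=\tau-\epsilon+\Gamma .
\]
In particular, $g\le k\le\ell-g$ for large $n$. By \eqref{eq:AG}, the minimum distance is at least $(2\Delta+\epsilon)n$, and $d^\perp>t$. Any $t$ columns of a generator matrix are therefore independent, so
\begin{equation}\label{eq:OA}
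\bigl|\{c\in\Kc:\ c_i=z_i\text{ for all }i\in T\}\bigr|=q^{k-|T|}\qquad\text{for all $z$ and all $T$ with }|T|\le t .
\end{equation}

To establish \eqref{eq:sum}, fix $z$. Condition on the set $S$ of positions that the channel copies, where $|S|\le(\sigma+\eta)n$. Then $Y$ equals $z$ on $S$, and its other symbols are independent and uniform. For $c\in\Kc$, let $A(c)=\{i\in S:c_i=z_i\}$. Call $c$ \emph{heavy} if $|A(c)|\ge t$, and \emph{light} otherwise.

\emph{Heavy words}: Each agrees with $z$ on some $t$-subset of $S$. By \eqref{eq:OA}, their number is at most
\begin{equation}\label{eq:heavy}
\binom{|S|}{t}q^{g}\le q^{n(\Gamma+B(\sigma+\eta,\tau-\epsilon))+o(n)}.
\end{equation}

\emph{Light words}: Fix $\bs\in\Sc$, and set
\[
r_j=p_j(\bs)+\eta\in(0,\theta),\qquad \lambda_j=\frac{(q-1)(1-r_j)}{r_j}>1 .
\]
For a position $i$ on route $j$, write $\lambda(i)=\lambda_j$. A word that fits $Y$ under $\bs$ has at least $(1-r_j)n$ agreements with $Y$ on each route $j$. Markov's inequality, applied to $\prod_{i:c_i=Y_i}\lambda(i)$, gives
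\begin{equation}\label{eq:chernoff}
\Pr(c\text{ fits }Y\text{ under }\bs\mid S)\le
\prod_j\lambda_j^{-(1-r_j)n}\prod_{i\in A(c)}\lambda(i)\prod_{i\notin S}\Bigl(1+\frac{\lambda(i)-1}{q}\Bigr).
\end{equation}
Expand the middle product over the subsets $T$ of $A(c)$. For light $c$, all these subsets have size less than $t$. Every term is nonnegative, so \eqref{eq:OA} gives
\begin{align}
\sum_{c\text{ light}}\ \prod_{i\in A(c)}\lambda(i)
&=\sum_{c\text{ light}}\ \sum_{T\subseteq A(c)}\ \prod_{i\in T}(\lambda(i)-1)\nonumber\\
&\le\sum_{T\subseteq S,\ |T|<t}q^{k-|T|}\prod_{i\in T}(\lambda(i)-1)
\ \le\ q^k\prod_{i\in S}\Bigl(1+\frac{\lambda(i)-1}{q}\Bigr).\label{eq:moment}
\end{align}
Since $1+(\lambda_j-1)/q=(q-1)/(qr_j)$, we have
\[
\lambda_j^{-(1-r_j)}\Bigl(1+\frac{\lambda_j-1}{q}\Bigr)
=\frac{(q-1)^{r_j}}{q\,r_j^{r_j}(1-r_j)^{1-r_j}}=q^{H_q(r_j)-1}.
\]
Sum \eqref{eq:chernoff} over the light words using \eqref{eq:moment}, and then sum over $\bs$. The expected number of light words that fit $Y$ is at most
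\begin{equation}\label{eq:light}
|\Sc|\,q^{k-nC_\eta},\qquad\text{where}\quad
C_\eta=\min_{\bs\in\Sc}\sum_j\bigl(1-H_q(p_j(\bs)+\eta)\bigr).
\end{equation}

The bounds \eqref{eq:heavy} and \eqref{eq:light} are uniform in $z$ and in the sets $S$ allowed by $\Gc$. Averaging over $S$ gives \eqref{eq:sum} with
\[
\Lambda=\max\{R_0-C_\eta,\ \Gamma+B(\sigma+\eta,\tau-\epsilon)\}.
\]
By Lemma~\ref{lem:thin}(i),
\[
\Cc\ge R_0-\Lambda=\min\{C_\eta,\ \tau-\epsilon-B(\sigma+\eta,\tau-\epsilon)\}.
\]
Letting $\eta$ and then $\epsilon$ tend to zero proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]

\emph{(a)} Fix a placement that attains the minimum in \eqref{eq:Ciid}, and a small $\epsilon>0$. The adversary on route $j$ selects symbols independently with probability $D_j-\epsilon$. It erases each selected symbol, or replaces it by a uniformly chosen different one, and stops if it reaches its limit. The probability of stopping tends to zero. A reliable sequence of codes is therefore also reliable on the memoryless channel obtained by never stopping. That channel is a product of erasure or symmetric channels, and its capacity tends to $\Ci$ as $\epsilon\to0$. The converse to the channel coding theorem gives $\Cc\le\Ci$.

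\emph{(b)} Let $m=\lfloor Dn\rfloor$ for erasing attacks and $m=2\lfloor Dn\rfloor$ for replacement attacks. Given a code with $M$ messages, take a maximal collection of disjoint pairs of distinct codewords at distance at most $m$. At most $A_q(n,m+1)$ codewords remain unpaired. The adversary sends both members of each pair to one word, either by erasing the positions where they differ or by moving both to a midpoint. It leaves the other codewords unchanged.

The adversary then has at most $M/2+A_q(n,m+1)$ distinct outputs. The success probabilities of all messages that lead to the same output sum to at most one. So the average success probability is at most $\frac12+A_q(n,m+1)/M$, and a reliable code has $M\le3A_q(n,m+1)$ for large $n$. Since $m/n\to\delta$ and $R_q$ is continuous, $\Cc\le R_q(\delta)$.

\emph{(c)} If $D\ge\theta$, then $R_q(D)=0$ and (b) suffices. Otherwise, fix $\epsilon>0$ with $D+\epsilon<\theta$ and $N':=N+\epsilon/2<1$. Take a sequence of codes with minimum distance $d\ge(D+\epsilon)n$ and rates tending to $R_q(D+\epsilon)$.

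Generate the noise in two stages. First, erase each position left by the adversary with probability $N'$. Then restore each of these newly erased positions independently with probability $1-N/N'$. The hypothesis on $N$ says that $D+(1-D)N\le D/\theta$. So, with probability tending to one uniformly over attacks, the set $F$ of all positions erased after the first stage has size at most $(D/\theta+\epsilon)n$.

Condition on such an $F$. The codewords that agree with the transmitted one outside $F$ form a code of length $|F|$ and distance at least $d$, with $d-\theta|F|\ge\epsilon n/q$. By the finite-length Plotkin bound \cite{vL99}, there are at most $d/(d-\theta|F|)\le q/\epsilon$ of them. Each incorrect one differs from the transmitted codeword in at least $\epsilon n$ positions of $F$ that the adversary did not erase. It remains consistent after the second stage with probability at most $(N/N')^{\epsilon n}$.

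Rx outputs the unique consistent codeword. Its error probability is at most $o(1)+(q/\epsilon)(N/N')^{\epsilon n}$, which tends to zero. Thus $\Cc\ge R_q(D+\epsilon)$. Continuity of $R_q$ and part (b) complete the proof.
\end{IEEEproof}

\end{document}
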